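# The Minimax Price of Temporary Customer Disengagement in Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Problem definition:** A platform learns a customer's preferences over $T$ periods. After a recommendation below her tolerance, she leaves with probability $p$ and returns $D$ periods later. We ask how much regret these absences force.

**Academic / Practical Relevance:** For $p=1$ and $D=T^\delta$, Bastani, Harsha, Perakis and Singhvi (2022) give the lower bound $T^{\max\{1/2,\delta\}}$, which suggests that absences with $\delta\le 1/2$ are asymptotically harmless. We determine how far this bound can be raised.

**Methodology:** We study linear utilities with Gaussian noise in a fixed dimension $d\ge2$. Absences are observed, and tolerances are bounded away from zero. Regret is averaged over a population in which only an $\mathcal O(x)$ fraction of customers have their best product within $x$ of their tolerance. We take the worst case over catalogs and such populations.

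**Results:** We find the minimax regret, up to logarithmic factors, for all $p$ and $D$. For constant $p$ and $D=T^\delta$, it is $\sqrt T+T^{\delta+(1-\delta)\alpha}$. If the platform knows the customer's tolerance, then $\alpha=\max\{0,\frac{d-5}{2d-2}\}$. If it does not, then $\alpha=\max\{\frac{d-2}{3d+2},\frac{d-5}{2d-2}\}$.

**Managerial Implications:** Absences much shorter than $\sqrt T$ can dominate worst-case regret. They also carry information, and policies that ignore them can lose a polynomial factor.

*Key words:* bandits, recommendation systems, disengagement, lower bounds, polytope approximation

## 1. Introduction

Bastani et al. (2022), henceforth BHPS, model customers who disengage when a recommendation falls below a tolerance threshold. If disengagement is permanent, linear regret is unavoidable. They also propose a milder model in which the customer returns after $T^\delta$ periods (their §3.4). For this model, their Proposition 4 gives the lower bound $T^{\max\{1/2,\delta\}}$, which combines the usual cost of learning with the cost of one absence. They remark that consistent bandit algorithms keep their classical rates when $\delta\le1/2$.

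For one fixed customer and a fixed finite catalog, UCB makes only $\mathcal O(\log T)$ poor recommendations, so this picture is essentially right. A platform, however, serves a population, and some of its customers barely tolerate even their best product. These customers are rare, but they can leave many times before the platform finds something they accept. We show that they can determine the rate of regret, and that the rate depends on the dimension of the preference model.

### 1.1. Main Contributions

All results concern the linear model of §3, with fixed dimension and a margin condition on the population.

1. *Hardness:* We prove lower bounds for every policy (Theorem 1). For example, take $p=1$ and $\delta=1/2$, where the previous bound is $T^{1/2}$. We obtain $T^{5/8}$ in dimension 9, and $T^{10/17}$ in dimension 5 if tolerances are hidden. Up to logarithms, one countable catalog and one population force the new terms at every horizon with $pD\ge16$ (Theorem 2).

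2. *Classical approaches:* When $pD\ge16$, policies that ignore absences incur regret $\sqrt{pDT}$, up to logarithms, on a fixed two-product instance (Proposition 1). For such policies, no $\delta>0$ is harmless.

3. *Algorithm:* The Shortlist Bandit matches Theorem 1 up to logarithms, uniformly over finite catalogs and without knowing the population (Theorem 3).

4. *Phase transitions:* Up to logarithms, the BHPS bound is tight for all $\delta$ exactly when $d\le5$ with known tolerances, or $d=2$ with hidden ones. Knowing the tolerance lowers $\alpha$ exactly when $3\le d\le8$ (Corollary 1).

### 1.2. Related Literature

*Customer Disengagement:* The closest work is BHPS, and we know of no sharper bound for their temporary model. Ben-Porat et al. (2022) and Yang et al. (2022) study bandits in which a departure ends the episode. Calvano et al. (2024) allow users to return, but model engagement through accumulated satisfaction and learn across users. Johari and Schmit (2018) and Rangi et al. (2021) study scalar actions with a hidden threshold. Johari and Schmit show that it can be optimal to stop learning the threshold, and a similar tension drives our hidden-tolerance bound.

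*Bandits:* Safe linear bandits (Amani et al. 2019, Moradipari et al. 2020) start from a known safe action and avoid all violations. Here no safe action is given, and violations are both costly and informative. Our margin condition is analogous to that of Goldenshluger and Zeevi (2013). We use phased elimination and change of measure (Lattimore and Szepesvári 2020), barycentric spanners (Awerbuch and Kleinberg 2008), and determinant doubling (Abbasi-Yadkori et al. 2011).

*Geometry:* Our shortlists rest on the polytope approximation theorem of Dudley (1974). They are local versions of the $\varepsilon$-kernels surveyed by Agarwal et al. (2005).

## 2. Motivation

The following heuristic explains the exponents; the proofs are in the Appendix. We call each departure a *walkout*.

Suppose the platform spends $N$ walkouts looking for a tolerable product. Along the way it collects about $N/p$ observations, which locate the customer's preferences to accuracy $\Delta=\sqrt{p/N}$. It can also rule out $N$ individual products, because a walkout proves that a product is intolerable. By convexity, $N$ well-chosen products include one within $\eta=\Delta N^{-2/(d-1)}$ of the best. About an $\eta$ fraction of customers need the whole budget, and they cost
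$$DN\eta=D\sqrt p\,N^{\frac12-\frac2{d-1}}.$$
This grows with $N$ precisely when $d>5$.

A hidden tolerance adds a second difficulty. Once the platform has a tolerable product, it must decide how long to search for a better one. A long search causes needless walkouts among customers who have no better product. A short search strands those who do.

## 3. Problem Formulation

Fix $d\ge2$. The catalog $\mathcal V$ is a finite subset of the Euclidean unit ball of $\mathbb R^d$. A customer has a preference vector $u$ with $\|u\|\le1$ and a tolerance $\rho$. Let $V_*$ be her best product and $h=u^\top V_*$. We assume $1/4\le\rho\le h$. A product $V$ is *tolerable* if $u^\top V\ge\rho$, and its *gap* is $h-u^\top V$. The customer's *margin* is $M=h-\rho$.

**Definition 1.** Fix $K\ge8$. A distribution $\mathcal P$ of pairs $(u,\rho)$ is a *regular population* if $\mathbb P(M\le x)\le Kx$ for all $x>0$.

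This holds whenever $\rho$ has conditional density at most $K$ given $u$. It thus accommodates heterogeneous tolerances, as in Appendix C.3 of BHPS. Without some condition of this kind, worst-case regret is linear (Remark 1).

### 3.1. Disengagement Model

Let $T\ge5$, $D\in\{1,\dots,T\}$ and $p\in(0,1]$. In each period $t$ in which the customer is present, the platform recommends $a_t\in\mathcal V$. It observes $u^\top a_t+\varepsilon_t$, where the $\varepsilon_t$ are independent $\mathcal N(0,1)$ variables. If $a_t$ is intolerable, then with probability $p$, independently, the customer walks out and is absent for the next $D$ periods. The platform observes walkouts.

The temporary model of BHPS has $p=1$ and $D=T^\delta$. Their permanent model has $D=T$.

Policies are non-anticipating, may randomize, and may depend on $\mathcal V,\mathcal P,T,D,p$. In the *known* case they also observe $\rho$, and in the *hidden* case they do not.

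*Notation:* Constants $c,C>0$ and the symbols $\mathcal O$ and $\asymp$ depend only on $d$ and $K$. A tilde also hides powers of $\log T$.

### 3.2. Performance Metric

An absent customer receives zero utility, so the regret of a policy $\pi$ is
$$\mathcal R^\pi=\mathbb E\Big[Th-\sum_{t\text{ present}}u^\top a_t\Big],$$
where the expectation includes $(u,\rho)\sim\mathcal P$. Let $\mathcal R_{\rm known}$ and $\mathcal R_{\rm hidden}$ denote $\sup_{\mathcal V,\mathcal P}\inf_\pi\mathcal R^\pi$ in the two cases, with $\mathcal P$ regular. Put $H=T/D$ and
$$\Psi_{\rm known}=D\sqrt p\,\max\Big\{1,\;H^{\frac{d-5}{2d-2}}\Big\},\qquad
\Psi_{\rm hidden}=\max\Big\{\Psi_{\rm known},\;D\sqrt p\,(\sqrt p\,H)^{\frac{d-2}{3d+2}}\Big\}.$$
Below, $\Psi$ stands for whichever quantity matches the policy's information.

**Theorem 1 (Hardness Result).** *For all $T,D,p$,*
$$\mathcal R_{\rm known}\ge c\,(\sqrt T+\Psi_{\rm known})\qquad\text{and}\qquad \mathcal R_{\rm hidden}\ge c\,(\sqrt T+\Psi_{\rm hidden}).$$

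As usual for minimax bounds, the hard instance depends on $T$. For the terms $\Psi$, this dependence can be removed by allowing infinitely many products.

**Theorem 2 (A Single Hard Instance).** *For each $d\ge2$, there are a countable catalog in the unit ball and a regular population with the following property. For all $T,D,p$ with $pD\ge16$, every policy has regret at least $c\,\Psi/(\log T)^C$.*

Both proofs are in Appendix A.1.

### 3.3. Classical Approaches

Call a policy *blind* if it adapts only to earlier recommendations and utilities, and not to walkouts or calendar time. It may know $\rho$ and all model parameters. UCB, Thompson Sampling, greedy updating and the Constrained Bandit (Algorithm 1 of BHPS) are blind when their clocks count recommendations.

**Proposition 1 (Failure of Blind Policies).** *There are a two-product catalog and a regular population such that, whenever $pD\ge16$, every blind policy has regret at least $c\sqrt{pDT}/\log^2T$.*

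The proof is in Appendix A.1. For $p=1$ and $D=T^\delta$, the bound is $T^{(1+\delta)/2}$ up to logarithms. In their experiments, BHPS also exclude any product that has caused a walkout. That variant is not blind, but Theorems 1 and 2 apply to it.

## 4. Learning from Walkouts

### 4.1. Shortlists

We say that $\hat u$ is *$\Delta$-accurate on $U$* if $|(\hat u-u)^\top V|\le\Delta$ for all $V\in U$. Such an estimate lets us replace $U$ by a short list, however large $U$ is.

**Lemma 1.** *Let $U\subset\mathbb R^d$ be finite, and let $\mathcal L$ be an affine subspace of dimension $m\ge1$. Let $\hat u\in\mathbb R^d$, $\theta\in\mathbb R$ and $0<\eta\le\beta$, and put*
$$X=\{x\in\mathcal L:|(x-\hat u)^\top V|\le\beta\text{ for all }V\in U\}.$$
*There is $Q\subseteq U$ with $|Q|\le C(\beta/\eta)^{(m-1)/2}$ such that every $x\in X$ with $\max_{V\in U}x^\top V\ge\theta+\eta$ satisfies $x^\top V\ge\theta$ for some $V\in Q$.*

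**Lemma 2.** *Given a nonempty $U\subseteq\mathcal V$, a vector $\hat u$ and $\Delta,\eta>0$, the following lists in $U$ can be formed without knowing $u$ or $\rho$. The size bounds always hold. The other conclusions hold if $V_*\in U$ and $\hat u$ is $\Delta$-accurate on $U$.*

*(a) If $\eta\le\Delta$, there is a list of at most $C(\Delta/\eta)^{(d-1)/2}$ products that contains a product with gap at most $\eta$.*

*(b) Suppose we are also given a tolerable product $V_0$ and a number $\hat v$ with $|\hat v-u^\top V_0|\le\eta/4$. Then there is a list of at most $C(1+\Delta/\eta)^{(d-2)/2}$ products that contains a tolerable product whenever $M\ge10\eta$.*

The proofs are in Appendix A.2. Part (b) saves a dimension because the utility of a tolerable product can be measured without causing walkouts.

### 4.2. Shortlist Bandit Algorithm

A *barycentric spanner* of a finite set $A$ is a basis of its span, chosen from $A$, in which every member of $A$ has coefficients in $[-1,1]$. By Cramer's rule, a basis of maximum volume is one. We discard the zero vector from $\mathcal V$ and use three routines.

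- **Estimate$(A,\Delta)$.** Recommend each member $b$ of a barycentric spanner of $A$ exactly $\lceil16d^2\Delta^{-2}\log T\rceil$ times. Return any $\hat u$ in the unit ball for which each $\hat u^\top b$ is within $\Delta/(2d)$ of its sample mean.
- **Test$(V)$.** Recommend $V$ until a walkout occurs, at most $\lceil2p^{-1}\log T\rceil$ times. The product *passes* if no walkout occurs.
- **Prune$(A,\hat u,\Delta)$.** Return $\{V\in A:\hat u^\top V\ge\max_{V'\in A}\hat u^\top V'-2\Delta\}$.

Let $Z=\max\{1,\sqrt pH\}$. Set $N_*=1$ in the known case and $N_*=Z^{(2d-4)/(3d+2)}$ in the hidden case. Define
$$\Delta_*=\sqrt{p/N_*},\qquad \eta_*^2=\frac{\sqrt T+D\sqrt{pN_*}}{T},\qquad \Delta_i=\sqrt{p\,2^{-i}},\qquad \eta_i=\Delta_i\,2^{-2i/(d-1)}.$$

**Algorithm 1 (Shortlist Bandit).** The algorithm pauses during absences and halts at time $T$. If an instruction cannot be carried out, it plays arbitrarily from then on.

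*Step 1: Coarse learning.* Start with $A=\mathcal V$. For $\ell=1,\dots,\max\{1,\lceil\log_2(1/\Delta_*)\rceil\}$, compute $\hat u_*=$ Estimate$(A,2^{-\ell})$ and replace $A$ by Prune$(A,\hat u_*,2^{-\ell})$. If $pD<1$, continue these phases forever.

*Step 2: Finding a tolerable product.* For $i=0,\dots,I=\lceil\log_2H\rceil$:

1. Compute $\hat u_i=$ Estimate$(A,\Delta_i)$.
2. Test every product on the list of Lemma 2(a) for $(A,\hat u_i,\Delta_i,\eta_i)$. Let $S$ be the set that passes. If $S$ is empty, go to the next round.
3. In the hidden case, pick any $V_0\in S$ and go to Step 3. In the known case, compute $\tilde u=$ Estimate$(S,\eta_i)$, and go to Step 3 if some $V_0\in S$ has $\tilde u^\top V_0\ge\rho+2\eta_i$.

If all rounds fail, *give up* and play arbitrarily.

*Step 3: Learning from tested products.* First define a list $Q(U)$ for each nonempty $U\subseteq A$.

- In the known case, use Lemma 2(a) with $(U,\hat u_i,\Delta_i,\eta_i)$, where $i$ is the last round of Step 2.
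- In the hidden case, obtain $\hat v$ from Estimate$(\{V_0\},\eta_*/4)$, and use Lemma 2(b) with $(U,\hat u_*,\Delta_*,\eta_*)$.

Let $A_1=A$. For $\ell=1,2,\dots$, start with $B=\emptyset$ and proceed as follows.

1. Put $G=T^{-2}I_d+\sum_{b\in B}bb^\top$ and $U=\{V\in A_\ell:V^\top G^{-1}V>1\}$.
2. If $U\neq\emptyset$, test the members of $Q(U)$ in turn. As soon as one passes, add it to $B$ and return to line 1.
3. If $B=\emptyset$, recommend $V_0$ forever. Otherwise compute $\hat u=$ Estimate$(B,2^{-\ell-1}/\sqrt{|B|})$ and set $A_{\ell+1}=$ Prune$(A_\ell\setminus U,\hat u,2^{-\ell})$.

### 4.3. Theoretical Guarantees

**Theorem 3.** *For every finite catalog, every regular population and all $T,D,p$, the Shortlist Bandit has regret $\tilde{\mathcal O}(\sqrt T+\Psi)$. Hence*
$$\mathcal R_{\rm known}=\tilde\Theta(\sqrt T+\Psi_{\rm known}),\qquad \mathcal R_{\rm hidden}=\tilde\Theta(\sqrt T+\Psi_{\rm hidden}).$$

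The proof is in Appendix A.3. Substituting $D=\lceil T^\delta\rceil$ gives the exponents.

**Corollary 1.** *Fix $p$ and $\delta\in[0,1]$, and let $D=\lceil T^\delta\rceil$. The minimax regret is $\tilde\Theta(\sqrt T+T^{\delta+(1-\delta)\alpha})$, with constants also depending on $p$, where*
$$\alpha_{\rm known}=\max\Big\{0,\frac{d-5}{2d-2}\Big\},\qquad \alpha_{\rm hidden}=\max\Big\{\frac{d-2}{3d+2},\frac{d-5}{2d-2}\Big\}.$$
*In the known case, it is $\tilde{\mathcal O}(\sqrt T)$ if and only if $\delta\le\min\{\frac12,\frac4{d+3}\}$. In the hidden case, this holds if and only if $\delta\le\min\{\frac{d+6}{4d+8},\frac4{d+3}\}$.*

| $d$ | 2 | 3 | 5 | 6 | 8 | 9 | $\to\infty$ |
|---|---|---|---|---|---|---|---|
| $\alpha_{\rm known}$ | 0 | 0 | 0 | 1/10 | 3/14 | 1/4 | 1/2 |
| $\alpha_{\rm hidden}$ | 0 | 1/11 | 3/17 | 1/5 | 3/13 | 1/4 | 1/2 |

**Table 1.** Optimal exponents. The BHPS bound corresponds to $\alpha=0$, and Proposition 1 to $\alpha=1/2$.

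## 5. Discussion and Conclusions

Noisy feedback locates a customer's preferences roughly, and walkouts resolve the remaining uncertainty one product at a time. Combining the two is optimal in the worst case, up to logarithms. The gain over blind policies shrinks as the dimension grows, because the shortlists become longer.

Our results have limits. They are worst-case statements, and a particular catalog or prior may be much easier. The constants grow quickly with $d$, and we have optimized neither the logarithms nor the running time. We do not treat nonlinear link functions or absences that the platform cannot observe.

## References

Abbasi-Yadkori, Y., D. Pál, C. Szepesvári. 2011. Improved algorithms for linear stochastic bandits. *NIPS*.

Agarwal, P. K., S. Har-Peled, K. R. Varadarajan. 2005. Geometric approximation via coresets. *Combinatorial and Computational Geometry*, MSRI Publications 52.

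Amani, S., M. Alizadeh, C. Thrampoulidis. 2019. Linear stochastic bandits under safety constraints. arXiv:1908.05814.

Awerbuch, B., R. Kleinberg. 2008. Online linear optimization and adaptive routing. *Journal of Computer and System Sciences* **74**(1).

Bastani, H., P. Harsha, G. Perakis, D. Singhvi. 2022. Learning personalized product recommendations with customer disengagement. *Manufacturing & Service Operations Management* **24**(4).

Ben-Porat, O., L. Cohen, L. Leqi, Z. C. Lipton, Y. Mansour. 2022. Modeling attrition in recommender systems with departing bandits. arXiv:2203.13423.

Calvano, E., N. Haghtalab, E. Vitercik, E. Zhao. 2024. Algorithmic content selection and the impact of user disengagement. arXiv:2410.13108.

Dudley, R. M. 1974. Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory* **10**(3).

Goldenshluger, A., A. Zeevi. 2013. A linear response bandit problem. *Stochastic Systems* **3**(1).

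Johari, R., S. Schmit. 2018. Learning with abandonment. arXiv:1802.08718.

Lattimore, T., C. Szepesvári. 2020. *Bandit Algorithms*. Cambridge University Press.

Moradipari, A., C. Thrampoulidis, M. Alizadeh. 2020. Stage-wise conservative linear bandits. arXiv:2010.00081.

Rangi, A., M. Franceschetti, L. Tran-Thanh. 2021. Sequential choice bandits with feedback for personalizing users' experience. arXiv:2101.01572.

Yang, Z., X. Liu, L. Ying. 2022. Exploration, exploitation, and engagement in multi-armed bandits with abandonment. arXiv:2205.13566.

## Appendix

## A. Proofs of Main Results

### A.1. Lower bounds

For an integer $N\ge1$, let $F$ be the event that $N$ walkouts occur by period $T/2$. The resulting absences are disjoint, and each covers at least $\min\{D,T/2\}\ge D/2$ periods of the horizon. Each absent period costs $h\ge1/4$, and no period has negative regret. Therefore,
$$\text{on }F,\text{ the total regret is at least }ND/8.\tag{1}$$

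We build two types of instance, with parameters $N$ and $0<\Delta\le s\le1/8$. Type I has $k=d-1$. Type II has $k=d-2$ and requires $d\ge3$.

Let $n=8N$. Using a grid, choose $z_1,\dots,z_n$ in the unit ball of $\mathbb R^k$ with pairwise distances at least $\zeta=cN^{-1/k}\le1$. Put
$$r^2=s\Delta,\qquad \eta=r^2\zeta^2/8,\qquad t_i=\sqrt{1-r^2\|z_i\|^2}\ \ (i\ge1),\qquad z_0=0,\qquad t_0=1-2r^2.$$

*Type I.* The products are $V_i=\frac23(sz_i,t_i)$ for $1\le i\le n$. Let $u_j=\frac34(\Delta z_j,t_j)$ for $0\le j\le n$. Draw $u$ uniformly from $u_1,\dots,u_n$. Independently, draw $\rho$ uniformly from $[\frac14,\frac12]$.

*Type II.* Append the coordinate $0$ to each $V_i$, and the coordinate $\frac34(1-2\eta-t_j)/s$ to each $u_j$. Add the product $V_0=\frac23(0,1,s)$. Let $u=u_0$ with probability $1/2$, and otherwise draw it uniformly from $u_1,\dots,u_n$. Independently, draw $\rho$ uniformly from $[\frac14,\frac12-\eta]$.

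The vectors $w_i=(rz_i,t_i)$, $i\ge1$, have unit length. Hence $u_j^\top V_i=\frac12w_j^\top w_i=\frac12-\frac14\|w_i-w_j\|^2$ for $i,j\ge1$. For distinct $i,j\geq 1$ we obtain
$$u_j^\top V_j=\tfrac12,\qquad u_j^\top V_i\le\tfrac12-2\eta,\qquad u_0^\top V_i\le\tfrac12-r^2.\tag{2}$$
In type II, also $u_j^\top V_0=\frac12-\eta$ for every $j\ge0$.

Let $e$ be the $(k+1)$th coordinate vector. Since $1-2r^2\le t_j\le1$ and $\eta\le r^2/8$, both types satisfy
$$\|u_j-\tfrac34e\|\le2\Delta,\qquad \|V_i-\tfrac23e\|\le s.\tag{3}$$
Thus all vectors lie in the unit ball. Moreover $\rho\le h$, and the density of $\rho$ is between 4 and 8. Both populations are therefore regular.

**Lemma 3.** *Suppose $pD\ge16$, $N\le\lceil H/8\rceil$ and $\Delta\le\frac1{16}\sqrt{p/N}$.*

*(a) In type I, every policy has regret at least $c\,\eta ND$, even if it knows $\rho$.*

*(b) In type II, every policy that does not observe $\rho$ has regret at least $c\min\{r^2ND,\ \eta^2T\}$.*

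*Both bounds persist if we add countably many products $V$ from the unit ball that satisfy $u_j^\top V\le\frac12-r^2$ for all $j\ge0$.*

*Proof of Lemma 3:* Fix $\rho$ in the window $(\frac12-2\eta,\frac12-\eta]$, which has probability at least $4\eta$. By (2), customer $u_j$, $j\ge1$, tolerates only $V_j$ and, in type II, $V_0$. In part (a), the policy is given this value of $\rho$ in every environment below.

*Step 1 (Change of measure).* Stop the history at the $N$th walkout or after period $\lfloor T/2\rfloor$, whichever comes first. Consider three laws of the stopped history.

- $P_j$ is the true law for $(u_j,\rho)$.
- $P_j'$ has mean utilities $u_j^\top V$, but every product other than $V_0$ causes a walkout with probability $p$. In type I, this means every product.
- $P_0$ is defined like $P'_j$, with $u_0$ in place of $u_j$.

Under $P_0$, the expected number of recommendations other than $V_0$ is the expected number of walkouts divided by $p$. It is therefore at most $N/p$. The mean of $V_0$ is the same under all three laws, and the other means differ by at most $4\Delta$ by (3). The chain rule gives
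$$\mathrm{KL}(P_0\|P_j')\le\frac Np\cdot\frac{(4\Delta)^2}{2}\le\frac1{32}.$$
By Pinsker's inequality, the total variation distance is at most $1/8$.

Let $W_j$ be the event that $V_j$ causes a walkout. Outside $W_j$, the likelihood under $P_j'$ is the likelihood under $P_j$ multiplied by $1-p$ for each recommendation of $V_j$. So for any event $F_j$,
$$P_j(F_j)\ge P_j'(F_j\setminus W_j)\ge P_0(F_j)-P_0(W_j)-\tfrac18.$$
At most $N=n/8$ of the events $W_j$ can occur together. Averaging over $j$ gives
$$\frac1n\sum_{j=1}^nP_j(F_j)\ge\frac1n\sum_{j=1}^nP_0(F_j)-\frac14.\tag{4}$$

*Step 2 (Type I).* Under $P_0$, the $N$th walkout comes in period $(N-1)D+\tau$, where $\tau$ is a sum of $N$ geometric variables. We have $(N-1)D\le T/8$. Since $N\le H$, also $\mathbb E\tau=N/p\le T/16$. Markov's inequality gives $P_0(F)\ge5/6$. By (4), the average of $P_j(F)$ is at least $1/2$. Integrating (1) over the window proves (a).

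*Step 3 (Type II).* The policy does not see $\rho$. Hence $P_0$ is the true law for customer $u_0$ with any tolerance in $(\frac12-r^2,\frac12-\eta]$, an interval of probability at least $3r^2$. If $P_0(F)\ge1/4$, then (1) gives regret at least $c\,r^2ND$.

Otherwise, let $F_j$ be the event that $F$ fails and $V_j$ is recommended at most $T/4$ times in the stopped history. At most one product is recommended more often than that. So the average of $P_0(F_j)$ is at least $3/4-1/n\ge5/8$. By (4), the average of $P_j(F_j)$ is at least $3/8$.

On $F_j$, at least $\lfloor T/2\rfloor-T/4\ge T/8$ periods each cost customer $u_j$ at least $\eta$. Integrating over the window gives regret at least $c\,\eta^2T$. □

*Proof of Theorem 1:* We first record a standard two-point bound. Take products $e_1,e_2$ and the customers $(\frac12,\frac12-\Delta)$ and $(\frac12-\Delta,\frac12)$, padded with zeros. Suppose only utilities are observed and $\Delta\le1/(2\sqrt m)$. The two laws of the first $m$ interactions have divergence at most $m\Delta^2/2\le1/8$, so their total variation distance is at most $1/4$. For one of the two customers, therefore,
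$$\mathbb P(\text{at least }m/2\text{ of the first }m\text{ recommendations are her worse product})\ge3/8.\tag{5}$$
Take $m=T$, $\Delta=1/(2\sqrt T)$, $\rho=1/4$, and the two customers equally likely. This population is regular, no walkouts occur, and (5) gives regret at least $c\sqrt T$.

If $pD<16$, then $\Psi\le D\sqrt{pH}\le4\sqrt T$, and we are done. Otherwise apply Lemma 3 with $s=1/8$ and $\Delta=\frac1{16}\sqrt{p/N}$. Then
$$r^2\asymp\sqrt{p/N},\qquad \eta\asymp\sqrt p\,N^{-1/2-2/k}.\tag{6}$$
Type I gives regret at least $cD\sqrt p\,N^{(d-5)/(2d-2)}$. Taking the better of $N=1$ and $N=\lceil H/8\rceil$ gives $c\Psi_{\rm known}$. This bound also applies in the hidden case.

The remaining term of $\Psi_{\rm hidden}$ matters only when $d\ge3$ and $Z=\sqrt pH>1$. Use type II with $N=\lceil Z^{(2d-4)/(3d+2)}/8\rceil\le\lceil H/8\rceil$. By (6),
$$r^2ND\asymp D\sqrt p\,Z^{\frac{d-2}{3d+2}},\qquad \eta^2T\asymp D\sqrt p\,Z\,N^{-\frac{d+2}{d-2}}\asymp D\sqrt p\,Z^{\frac{d-2}{3d+2}}.\qquad\square$$

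**Remark 1.** Let $pD\ge16$, and consider type I as in this proof, but with the common tolerance $\rho=\frac12-\eta$. The proof of Lemma 3 shows that the customers $u_j$ have average regret at least $ND/16$. For $N=\lceil H/8\rceil$, this is linear in $T$, so Definition 1 cannot simply be dropped.

Now give these customers total mass $\eta$, and put the rest on $u=e$, whose margin exceeds $1/7$. This population is regular. Hence the bound on $\mathcal R_{\rm known}$ holds even with a single tolerance shared by all customers, as in the base model of BHPS.

*Proof of Theorem 2:* List the triples (type, $a$, $b$), with integers $a,b\ge0$, in order of $a+b$. Number them $g=1,2,\dots$. For the $g$th triple, build the instance with
$$N=2^a,\qquad s=s_g=g^{-4}/100,\qquad \Delta=s_g2^{-b}.$$
Rotate it so that $e$ becomes $c_g=(\cos\frac1g,\sin\frac1g,0,\dots,0)$. The catalog is the union of these catalogs. The population draws from instance $g$ with probability $1/(g(g+1))$. It is regular because it is a mixture of regular populations, once we check that no customer's best product has changed.

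Let $g\ne g'$ and $m=\min\{g,g'\}$. The angle between $c_g$ and $c_{g'}$ lies in $[1/(2m^2),1]$, so $c_g^\top c_{g'}\le1-1/(12m^4)$. By (3), a vector $u_j$ of instance $g$ and a product $V$ of instance $g'$ satisfy
$$u_j^\top V\le\frac12-\frac1{24m^4}+2s_g+s_{g'}\le\frac12-s_g.$$
In instance $g$ we have $r^2\le s_g$. So best products are unchanged, and Lemma 3 applies to each instance inside the union.

Given $T,D,p$, take the type and $N$ used for Theorem 1, and round $N$ down to a power of two. Choose $b$ with $\frac12\sqrt{p/N}<2^{-b}\le\sqrt{p/N}$. Since $p\ge1/T$ and $N\le T$, the corresponding index is $g=\mathcal O(\log^2T)$. The hypotheses of Lemma 3 hold, and (6) holds up to powers of $g$. The instance has probability at least $1/(2g^2)$. Thus only a power of $\log T$ is lost. □

*Proof of Proposition 1:* Use the products in (5). For each integer $b\ge2$, with probability $1/(b(b-1))$ take $\Delta=2^{-b}$ and one of the two customers at random. Independently, draw $\rho$ uniformly from $[\frac14,\frac12]$. This population is regular.

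Let $N=\lceil H/8\rceil$ and $m=\lceil4N/p\rceil\le5T/16$. Choose $b$ with $1/(4\sqrt m)<\Delta\le1/(2\sqrt m)$. The sequence of recommendations of a blind policy does not depend on the walkout coins, so (5) applies to it.

With probability $4\Delta$, the worse product is intolerable. By Markov's inequality, the $N$th walkout then comes within $2N/p\le m/2$ recommendations of that product with probability at least $1/2$. If the event in (5) also holds, this walkout occurs by period $(N-1)D+m\le T/2$. By (1), the regret is at least $c\,b^{-2}\Delta ND\ge c\sqrt{pDT}/\log^2T$. □

### A.2. Shortlists

We use two classical results.

- *Dudley's theorem.* Let $\mathcal C\subset\mathbb R^m$ be nonempty, compact and convex, with diameter at most $R$, and let $0<\tau\le R$. There are at most $C_m(R/\tau)^{(m-1)/2}$ closed half-spaces whose intersection contains $\mathcal C$ and lies within distance $\tau$ of $\mathcal C$.
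- *Helly's theorem.* If finitely many convex sets in $\mathbb R^m$ have empty intersection, then so do some $m+1$ or fewer of them.

*Proof of Lemma 1:* We may assume $X\ne\emptyset$, and we fix $x_0\in X$. Project $U$ orthogonally onto the direction space of $\mathcal L$. Let $b_1,\dots,b_q$, with $q\le m$, be a barycentric spanner of the projections. Map each $x\in X$ to
$$y=\big((x-x_0)^\top b_1,\dots,(x-x_0)^\top b_q,0,\dots,0\big)\in\mathcal B=[-2\beta,2\beta]^m.$$
For each $V\in U$, we have $x^\top V-\theta=f_V(y)$, where $f_V$ is affine with gradient in $[-1,1]^m$. Let
$$\mathcal C=\{y\in\mathcal B:f_V(y)\le0\text{ for all }V\in U\}.$$

If $\mathcal C\ne\emptyset$, apply Dudley's theorem with $\tau=\eta/(2\sqrt m)$. This gives at most $C(\beta/\eta)^{(m-1)/2}$ half-spaces $J_i\supseteq\mathcal C$. A point $y$ with $f_V(y)\ge\eta$ for some $V$ is at distance at least $\eta/\sqrt m$ from $\mathcal C$, so it lies outside some $J_i$. If $\mathcal C=\emptyset$, the single set $J_1=\emptyset$ has the same property.

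For each $i$, the convex sets $\mathcal B\setminus J_i$ and $\{f_V\le0\}$, $V\in U$, have empty intersection. By Helly's theorem, there is $Q_i\subseteq U$ with $|Q_i|\le m+1$ such that every $y\in\mathcal B\setminus J_i$ has $f_V(y)>0$ for some $V\in Q_i$. Take $Q=\bigcup_iQ_i$. □

*Proof of Lemma 2:* (a) Let $\hat h=\max_{V\in U}\hat u^\top V$. Apply Lemma 1 with $\mathcal L=\mathbb R^d$, $\beta=9\Delta$ and $\theta=\hat h+\Delta-\eta$.

Under the hypotheses, $|\hat h-h|\le\Delta$. Since $h\ge1/4$, the number $\lambda=(\hat h+\Delta)/h$ lies in $[1,1+8\Delta]$. Hence $x=\lambda u$ belongs to $X$, and $x^\top V_*=\theta+\eta$. Some listed $V$ therefore has $\lambda u^\top V\ge\lambda h-\eta$, so its gap is at most $\eta$.

(b) Apply Lemma 1 with $\mathcal L=\{x:x^\top V_0=\hat v\}$ and $\beta=\Delta+\eta$. Do so once with $\theta=\hat v+2\eta$ and once with $\theta=\hat v-3\eta$, and take the union of the two lists.

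Let $v_0=u^\top V_0\in[\rho,h]$, and let $x$ be the projection of $u$ onto $\mathcal L$. Since $\|V_0\|\ge1/4$, we have $\|x-u\|\le\eta$, so $x\in X$. If $M\ge10\eta$, one of two cases holds.

- If $h\ge v_0+5\eta$, then $x^\top V_*\ge\hat v+3\eta$. The first list contains a product with $u^\top V\ge\hat v+\eta\ge v_0\ge\rho$.
- If $v_0\ge\rho+5\eta$, we use $x^\top V_*\ge v_0-\eta\ge\hat v-2\eta$. The second list contains a product with $u^\top V\ge\hat v-4\eta\ge v_0-5\eta\ge\rho$. □

### A.3. Proofs for the Shortlist Bandit

*Proof of Theorem 3:* We set up an accounting scheme and then bound the cost of each step of the algorithm.

*Accounting.* Charge each tolerable recommendation its gap. Charge each intolerable one $3\max\{1,pD\}$, which covers its gap (at most 2) and its expected loss from absence (at most $pD$). If the algorithm gives up, charge $2T$ once and nothing afterwards. The regret is at most the expected total charge.

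Let $\mathcal E$ be the event that every completed sample mean is within its allowance $\Delta/(2d)$ of the true mean, and no intolerable product passes a test. Given the past, each sample mean or test fails with probability at most $2T^{-2}$. At most $T$ of them are started, so $\mathbb P(\mathcal E^c)\le2/T$. Thus $\mathcal E^c$ contributes $\mathcal O(1+pD)=\mathcal O(1+\Psi)$, and we work on $\mathcal E$ from now on. We use four facts.

1. Estimate$(A,\Delta)$ makes $\tilde{\mathcal O}(\Delta^{-2})$ recommendations. Its output exists, since $u$ qualifies, and is $\Delta$-accurate on $A$.
2. If $V_*\in A$ and $\hat u$ is $\Delta$-accurate on $A$, then Prune$(A,\hat u,\Delta)$ retains $V_*$, and all survivors have gap at most $4\Delta$.
3. A tolerable product has gap at most $M$. A product with gap at most $x$ is intolerable only if $M<x$, which has probability at most $Kx$.
4. A block of $\tilde{\mathcal O}(x^{-2})$ recommendations with gaps $\mathcal O(x)$ has total gap $\tilde{\mathcal O}(\min\{xT,1/x\})=\tilde{\mathcal O}(\sqrt T)$.

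In Steps 1 and 3, a completed phase $\ell$ takes at least $16\cdot4^\ell$ periods. Hence every phase that is started has $2^\ell=\mathcal O(\sqrt T)$, and there are $\mathcal O(\log T)$ phases.

*Step 1 (Coarse learning).* Phase $\ell$ makes $\tilde{\mathcal O}(4^\ell)$ recommendations, each with gap at most $8\cdot2^{-\ell}$. By Fact 4, the tolerable ones cost $\tilde{\mathcal O}(\sqrt T)$. By Fact 3, the expected number of intolerable ones is $\tilde{\mathcal O}(2^\ell)$.

If $pD<1$, the total charge is therefore $\tilde{\mathcal O}(\sqrt T)$, and we are done. Assume from now on that $pD\ge1$, so $p\ge1/T$. The intolerable recommendations then cost
$$\tilde{\mathcal O}(pD/\Delta_*)=\tilde{\mathcal O}\big(D\sqrt{pN_*}\big)=\tilde{\mathcal O}(\Psi).$$
After Step 1, $V_*\in A$ and $\hat u_*$ is $\Delta_*$-accurate on $A$. Every product in $A$ has gap at most $4\Delta_*\le4\sqrt p=4\eta_0$.

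*Step 2 (Finding a tolerable product).* Suppose $M\ge4\eta_i$. By Lemma 2(a), the list of round $i$ contains a product with utility at least $\rho+3\eta_i$. It passes its test, and in the known case its estimate is at least $\rho+2\eta_i$. So Step 2 ends in this round.

It follows that round $i\ge1$ is entered only if $M<4\eta_{i-1}=\mathcal O(\eta_i)$. Using Fact 3 for round 0, we obtain, for every $i\ge0$,
$$\mathbb P(\mathcal E,\ \text{round }i\text{ is entered, and }A\text{ contains an intolerable product})=\mathcal O(\eta_i).\tag{7}$$

Round $i$ makes $\tilde{\mathcal O}(\eta_i^{-2})$ recommendations, and its tolerable ones have gap $\mathcal O(\eta_i)$. By Fact 4, these cost $\tilde{\mathcal O}(\sqrt T)$.

Intolerable recommendations arise only in Estimate$(A,\Delta_i)$ and in the $\mathcal O(2^i)$ tests. They number $\tilde{\mathcal O}(2^i/p)$ and cost $\tilde{\mathcal O}(D2^i)$. By (7), their expected cost over all rounds is, up to logarithms,
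$$\sum_{i=0}^ID2^i\eta_i=D\sqrt p\sum_{i=0}^I2^{i(d-5)/(2d-2)}=\tilde{\mathcal O}(\Psi_{\rm known}).\tag{8}$$
Giving up requires $M<4\eta_I$. Its expected cost is $\mathcal O(T\eta_I)=\mathcal O(D2^I\eta_I)$, which (8) covers.

*Step 3 (Learning from tested products).* Call the lists *valid* if $Q(U)$ contains a tolerable product whenever $V_*\in U$.

In the known case, ending Step 2 in round $i$ implies $M\ge\eta_i$. By Lemma 2(a), the lists are valid and have size $\mathcal O(2^i)$.

In the hidden case, measuring $\hat v$ takes $\tilde{\mathcal O}(\eta_*^{-2})=\tilde{\mathcal O}(\sqrt T)$ tolerable recommendations. By Lemma 2(b), the lists are valid if $M\ge10\eta_*$. They have size $\mathcal O(N_*)$, because
$$\Delta_*^2/\eta_*^2\le\sqrt p\,H\,N_*^{-3/2}\le Z^{8/(3d+2)}.$$

*Cost of tests.* Each addition to $B$ multiplies $\det G$ by $1+V^\top G^{-1}V>2$. Since $T^{-2d}\le\det G\le(1+T)^d$, we have $|B|=\mathcal O(\log T)$. Step 3 therefore uses $\tilde{\mathcal O}(1)$ lists, and $\tilde{\mathcal O}(1)$ of its tests are of tolerable products. Each such test costs $\tilde{\mathcal O}(\sqrt p/p)=\tilde{\mathcal O}(\sqrt T)$.

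Intolerable recommendations occur only in tests, so they cost $\tilde{\mathcal O}(D)$ times the list size. In the known case, (7) and (8) bound the expectation by $\tilde{\mathcal O}(\Psi_{\rm known})$. In the hidden case they require $M<4\Delta_*$, so the expectation is
$$\tilde{\mathcal O}(DN_*\Delta_*)=\tilde{\mathcal O}\big(D\sqrt{pN_*}\big).$$

*Cost of the remaining recommendations.* These are all tolerable. Suppose first that the lists are valid. We show by induction that $V_*\in A_\ell$.

Line 3 is reached only when $U$ is empty or no listed product passes. In either case $V_*\notin U$. This also forces $B\ne\emptyset$, since $\|V_*\|\ge1/4>1/T$. If the phase is completed, then for every $V\in A_\ell\setminus U$, the Cauchy–Schwarz inequality gives
$$|(\hat u-u)^\top V|^2\le(\hat u-u)^\top G(\hat u-u)\le4T^{-2}+4^{-\ell-1}\le4^{-\ell}.$$
The last inequality uses $16\cdot4^\ell\le T$. By Fact 2, $V_*\in A_{\ell+1}$, and all gaps in $A_{\ell+1}$ are at most $4\cdot2^{-\ell}$. By Fact 4, each call to Estimate in line 3 costs $\tilde{\mathcal O}(\sqrt T)$.

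If the lists are not valid, we are in the hidden case and $M<10\eta_*$. By Fact 3, all tolerable recommendations together cost at most $10\eta_*T$. The expected contribution is at most
$$100K\eta_*^2T=100K\big(\sqrt T+D\sqrt{pN_*}\big).$$

Summing the contributions gives regret $\tilde{\mathcal O}(\sqrt T+\Psi)$. Theorem 1 supplies the matching lower bounds. □
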